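# Uncomputable Steady States of Bounded Continuous-State Markov Chains, with an Exact Characterization for Regenerative Closed FIFO Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under suitable regularity conditions, the stationary distribution of a one-dimensional Markov chain can be approximated with guaranteed error bounds that tend to zero. This paper shows that no such method exists for general networks of queues, even when the population and all service times are bounded. We study closed networks of single-server FIFO stations, started from a specified state, with fixed cyclic routes and with constant or uniform service times having rational parameters. Among networks whose waiting times regenerate aperiodically with finite means, the possible steady-state delay probabilities are exactly the weakly computable numbers in $[0,1]$. One random server suffices. In particular, the delay probability of one fixed network encodes the halting problem. Simulation converges to it, but no deterministic or randomized algorithm can estimate it to every prescribed accuracy. Nor can an algorithm tell whether a given regenerative network has delay probability at most $0.01$ or at least $0.99$. Both impossibility results also hold for abandonment probabilities in multiclass networks with eight stations and eight customers. The constructions use exactly deterministic service times. The uncomputable examples have regeneration cycles with no finite moment of order above one, which we show is unavoidable.

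**Key words:** stationary distribution, error bounds, closed queuing network, FIFO, computability.

## 1. Introduction.

The steady-state performance of a stochastic system is usually expressed through a Markov chain (MC) with transition kernel $P$ and a performance function $\phi$. The quantity of interest is

$$p=\int \phi(z)\,\pi(dz), \tag{P1}$$

$$\text{where}\quad \pi(\cdot)=\int P(z,\cdot)\,\pi(dz). \tag{P2}$$

We call an algorithm a *certified scheme* for (P1)–(P2) if it produces rational estimates $\hat p_r$ and rational bounds $\epsilon_r$ with $|\hat p_r-p|\le\epsilon_r$ and $\epsilon_r\to0$.

Li and Mehrotra [15] obtained approximations with bounds of this kind for MCs on an interval, under bounded-variation, compactness and uniqueness conditions. They applied their method to the G/G/1+G queue with bounded service and patience times. Their error bound is computed from the kernel and a finite proxy chain, so the user need not know how fast the system mixes.

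One would like the same for networks. Closed networks with bounded service times appear to be the most favorable case. Their queue lengths and residual times are bounded, so a finite grid covers the state space at any resolution. This paper shows that certified schemes nevertheless fail to exist. It also determines exactly which numbers can occur as the answer to (P1) when the network is regenerative.

### 1.1. Contributions and Techniques.

**An Exact Characterization.** We consider closed FIFO networks with fixed routes, a specified initial state, and constant or uniform service times with rational parameters. A number in $[0,1]$ is the delay probability of a regenerative network of this kind if and only if it is *weakly computable*, meaning that it is the limit of a computable rational sequence of bounded variation (Theorem 1). This class includes numbers that encode the halting problem, such as Chaitin's $\Omega$.

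The networks use no priorities, blocking or state-dependent routing, and service times depend only on the station. With exponential servers, they would have product-form stationary distributions [14].

**Limits of Approximation and Simulation.** One fixed regenerative network admits no certified scheme and no valid procedure for confidence intervals of arbitrarily prescribed width (Corollary 1). When the network is part of the input, no algorithm achieves any absolute error below $1/2$ (Theorem 2). A finite cycle-length moment of any order above one makes the delay probability of an individual network computable (Proposition 1).

**A Small Network of G/G/1+G Stations.** With abandonment and class-dependent routing, eight stations and eight customers realize every weakly computable number in $(0,1)$ as an abandonment probability (Theorem 4). The limit is the same for all initial states in which two specified servers are not synchronized.

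**Techniques.** We use an intermediate model, the *coin chain*, which tosses finitely many coins and occasionally redraws their biases. The proof has four ingredients.

1. Logarithms of coin biases serve as noisy counters, so a coin chain can run any program with small total error probability.
2. A random deadline converts halting probabilities into stationary probabilities by an exact identity. The chain is positive recurrent however long the program runs.
3. The program computes approximations to its own simulation error and cancels that error exactly in the limit.
4. FIFO stations carry out the steps of a coin chain, with data stored in the lateness of customers relative to a timetable.

### 1.2. Related Literature.

**Computability of Steady States.** Table 1 lists the closest results. Gamarnik [11] proved that exact computation of stationary probabilities is undecidable for constrained random walks in $\mathbb Z_+^d$. He conjectured the same for multiclass networks under FIFO or priority rules. Gamarnik and Katz [12] proved that stability is undecidable for a class of priority networks. Both constructions store counters in unbounded queue lengths.

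Theorem 2 proves a form of Gamarnik's conjecture for stationary probabilities under FIFO, with a bounded population and with approximation in place of exact computation. Our chains have continuous states, so we do not settle the countable-state or large-deviation forms of the conjecture.

Brázdil et al. [5] showed that the phases of two deterministic clocks can approach each other so that long-run frequencies fail to exist. They also gave approximation algorithms for a class that excludes this behavior. We use such small phase differences as memory, in systems whose frequencies do exist.

**Table 1.** Results on computing steady states.

| Model | State space | Result | Reference |
|---|---|---|---|
| MC with a compact kernel and a unique solution | Interval | Vanishing error bounds | [15] |
| Single-ticking generalized semi-Markov process | Finite control and clocks | Frequencies are approximable | [5] |
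| Constrained random walk | Unbounded | Exact computation is undecidable | [11] |
| Open priority network | Unbounded | Stability is undecidable | [12] |
| Regenerative closed FIFO network | Bounded | Exactly the weakly computable values occur | This paper |

Uncomputable invariant measures are known for general computable dynamical systems [10]. Theorem 1 is similar in spirit to the characterization of entropies of multidimensional shifts of finite type [13].

**Comparison with Simulation Lower Bounds.** Asmussen, Glynn and Thorisson [4] showed that stationarity cannot be detected from simulated output over broad classes of processes. Corollary 1 concerns a single model, whose full description is available to the algorithm.

**Borrowed Ideas.** Races between exponentially unlikely events go back to Freivalds [9] and were applied to counter machines by Condon and Lipton [6]. Simulation with summable error probabilities also appears in [21]. Counters are stored in exponentially small clock values in [1], where a controlling player chooses the delays. Computing with arrival times is the principle of race logic [16, 20]. The necessity part of Theorem 1 uses a renewal argument from [8].

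### 1.3. Organization.

Section 2 gives definitions. Section 3 states the main results and proves necessity in Theorem 1. Section 4 constructs coin chains with prescribed steady states. Section 5 realizes them as queuing networks and completes the proofs. Section 6 concludes. Appendix A states the results taken from the literature.

## 2. Preliminaries.

### 2.1. Notations, Computability and Regeneration.

A real number is *computable* if an algorithm approximates it within $2^{-k}$ on input $k$. Thus $p$ has a certified scheme if and only if it is computable. For a sequence $a=(a_s)_{s\ge0}$, write $V(a)=\sum_{s\ge1}|a_s-a_{s-1}|$.

**Definition 1 (Weakly Computable Number [2]).** A real number is *weakly computable* if it is the limit of a computable sequence $a$ of rationals with $V(a)<\infty$.

For example, let $\mathcal H\subseteq\{1,2,\dots\}$ be the set of indices of halting Turing machines. Enumerating $\mathcal H$ shows that

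$$p^*=\sum_{n\in\mathcal H}4^{-n}$$

is weakly computable. It is not computable, because approximations to it would decide membership in $\mathcal H$.

**Definition 2 (Regenerative Sequence).** A random sequence is *regenerative* if there are random indices $0\le T_0<T_1<\cdots$ with the following properties.

- The blocks on $[T_{k-1},T_k)$, together with their lengths $\tau_k=T_k-T_{k-1}$, are i.i.d. They are independent of $T_0$ and of the block before $T_0$.
- $\mathbb ET_0<\infty$ and $\mathbb E\tau_1<\infty$.
- The possible values of $\tau_1$ have greatest common divisor one.

We write $\tau$ for a generic cycle length.

### 2.2. Closed FIFO Networks.

**Definition 3 (Closed FIFO Network).** A *closed FIFO network* has finitely many customers and finitely many single-server FIFO stations with unlimited waiting room.

- Each station's service time is either a positive rational constant or uniform on an interval with positive rational endpoints. All service times are independent.
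- Each customer follows its own finite list of stations cyclically, moving between stations instantaneously.
- At time zero, every customer joins the first station on its list. Simultaneous arrivals are ordered by customer index.

One customer and one station on its route are tagged. Let $W_0,W_1,\dots$ be the customer's successive waiting times at that station. The network is *regenerative* if $(W_n)$ is regenerative. Its *delay probability* is then

$$p=\lim_{n\to\infty}\mathbb P[W_n>0]=\lim_{n\to\infty}\frac1n\sum_{k<n}\mathbf 1\{W_k>0\}\quad\text{a.s.}$$

Both limits exist by Theorem A.1.

### 2.3. Coin Chains.

**Definition 4 (Coin Chain).** A *coin chain* with $d$ coins is an MC with states $(q,x)\in Q\times[0,1]^d$. Here $Q$ is a finite set of *modes*, some of which are *marked*, and $x_j$ is the *bias* of coin $j$. The chain starts in a specified mode with $x=0$. At each step it draws an independent uniform $U\in(0,1)$ and executes the instruction attached to its mode:

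- **Renew $j$:** set $x_j=U$ and move to a specified mode.
- **Toss $j$:** move to one of two specified modes, according to whether $U<x_j$ (heads) or not (tails).

A bias that yields $h$ heads and $t$ tails after a renewal contributes the factor $\int_0^1u^h(1-u)^t\,du$ to the probability of a path. Hence every finite sequence of modes has a rational probability that can be computed exactly.

## 3. Steady-State Probabilities of Closed FIFO Networks.

Call a network *simple* if it has the following properties:

- One station has service times uniform on $[1,2]$, and all others have constant integer service times.
- Each station is used by at most two customers, and $W_n\in\{0,2\}$ for all $n$.
- The law of the entire network state, observed at multiples of a fixed period, converges in total variation.

Our main results are as follows.

**Theorem 1 (Characterization of Delay Probabilities).** *A number $p\in[0,1]$ is the delay probability of a regenerative closed FIFO network if and only if it is weakly computable. If $0<p<1$, the network can be chosen simple.*

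**Theorem 2 (Inapproximability).** *For every rational $\epsilon\in(0,1/2)$, there is an algorithm that converts a Turing machine into a simple regenerative network with the following property. The delay probability is at least $1-\epsilon$ if the machine halts on empty input, and at most $\epsilon$ otherwise. Hence no algorithm approximates the delay probabilities of all simple regenerative networks within any fixed error below $1/2$.*

**Corollary 1 (One Network Without Error Bounds).** *There is a simple regenerative network, with delay probability $p$, for which the following hold.*

*(i) There is no certified scheme for $p$, or for the steady-state mean waiting time $2p$.*

*(ii) No randomized algorithm returns, on every input $k$, a rational within $2^{-k}$ of $p$ with probability at least $2/3$.*

*(iii) No computable run length $n(k)$ makes the observed fraction of delayed visits accurate to $2^{-k}$ with probability at least $2/3$ for every $k$.*

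The stationary waiting-time distribution function equals $1-p$ at zero. Part (i) therefore also rules out certified approximation of this distribution in the supremum norm.

Necessity in Theorem 1 is proved in Subsection 3.1. Sufficiency and Theorem 2 are proved in two steps: we establish them for coin chains (Section 4) and then transfer them to networks (Subsection 5.1).

### 3.1. Necessity of Weak Computability.

*Proof of necessity in Theorem 1.* We first show that $p_n=\mathbb P[W_n>0]$ is a computable rational sequence. A visit to a station lasts at most the population size times the largest service time. Hence the $n$th tagged visit ends by a computable time. Service times are bounded away from zero, so a computable bound is also available on the number of services begun by then.

Branching on the order of events divides the space of these service times into finitely many rational polyhedral sets. On each set, all event times are rational affine functions. Thus $p_n$ is a computable finite sum of normalized volumes of rational polytopes.

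It remains to show that $\sum_n|p_n-p_{n-1}|<\infty$. Define

$$D(z)=\sum_{n\ge0}\mathbb P[W_n>0,\ T_0>n]z^n,\qquad C(z)=\sum_{n\ge0}\mathbb P[W_{T_0+n}>0,\ \tau_1>n]z^n,$$

$$\rho(z)=\sum_{n\ge0}\mathbb P[\tau>n]z^n .$$

All three series have summable coefficients. Since $1-\mathbb Ez^\tau=(1-z)\rho(z)$, conditioning on the last regeneration gives, for $|z|<1$,

$$(1-z)\sum_{n\ge0}p_nz^n=(1-z)D(z)+\frac{\mathbb E[z^{T_0}]\,C(z)}{\rho(z)}. \tag{1}$$

By aperiodicity, the only solution of $\mathbb Ez^\tau=1$ in the closed unit disc is $z=1$. Also $\rho(1)=\mathbb E\tau>0$. Thus $\rho$ has no zero in the closed disc. By Theorem A.3, the right side of (1) has absolutely summable coefficients. For $n\ge1$, these coefficients are $p_n-p_{n-1}$. ∎

### 3.2. Consequences for Numerical Methods.

*Proof of Corollary 1.* Apply Theorem 1 with $p=p^*$. Part (i) is immediate.

For (ii), we use a standard majority argument (cf. [7]). Suppose such an algorithm exists. Enumerate its terminating computations until the outputs in some closed interval of length $2^{1-k}$ have total probability above $1/2$. This eventually happens, because the correct outputs lie in such an interval. The interval found contains a correct output, because incorrect outputs have probability at most $1/3$. Any output in it is therefore within $3\cdot2^{-k}$ of $p$. This would make $p$ computable.

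For (iii), the argument of Subsection 3.1 shows that every finite pattern of delays has a computable rational probability. The pattern can therefore be sampled exactly with fair bits, and (iii) follows from (ii). ∎

The next result shows that the network in Corollary 1 cannot have much lighter cycle lengths.

**Proposition 1 (A Higher Moment Implies Computability).** *If a regenerative network satisfies $\mathbb E\tau^{1+\gamma}<\infty$ for some $\gamma>0$, then its delay probability is computable.*

*Proof.* Let $Y_k=\mathbf 1\{W_k>0\}$ and $\nu=\min\{k:T_k\ge n\}\le n$. By Wald's identity, $\sum_{T_0\le k<T_\nu}(Y_k-p)$ has mean zero. It differs from $\sum_{k<n}(Y_k-p)$ by at most $T_0+\max_{k\le n}\tau_k$. Hence

$$\Big|\frac1n\sum_{k<n}p_k-p\Big|\le\frac{\mathbb ET_0+(n\,\mathbb E\tau^{1+\gamma})^{1/(1+\gamma)}}{n}.$$

We may take $\gamma$ rational and build rational upper bounds on the two moments into the algorithm. ∎

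## 4. Steady-State Probabilities of Coin Chains.

The chains constructed in this section have five coins and satisfy the following condition.

**Condition 1 (Ergodicity).** The sequence of modes is regenerative. The chain almost surely enters the set $\{x_5>0\}$, and on that set it is aperiodic and positive Harris recurrent.

Under Condition 1, the law of the state converges in total variation. We call the stationary probability of the marked modes the *marked probability*.

**Theorem 3 (Prescribed Steady States).**

*(i) Every weakly computable $p\in(0,1)$ is the marked probability of a five-coin chain satisfying Condition 1.*

*(ii) From a Turing machine and a rational $\epsilon\in(0,1/2)$, one can compute a five-coin chain satisfying Condition 1 whose marked probability is at least $1-\epsilon$ if the machine halts on empty input, and at most $\epsilon$ otherwise.*

We first simulate programs with small error (Subsections 4.1–4.2). We then turn output probabilities into stationary probabilities (Subsection 4.3). Finally, we remove the error (Subsection 4.4).

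### 4.1. Comparing Biases and Raising Them to Powers.

Let $w=x_j^k\in(0,1)$ for a fixed positive integer $k$. A *$w$-trial* tosses coin $j$ exactly $k$ times and succeeds if all tosses are heads. A *race* between $w$ and $w'$ alternates $w$-trials and $w'$-trials, starting with $w$, until one succeeds.

The *power operation*, with source $j$, exponent $k$ and destination $j'\ne j$, repeats the following attempt. Renew coin $j'$ and run two races between $w=x_j^k$ and $x_{j'}$. Stop if $w$ wins both. Races and power operations need only finitely many modes.

**Lemma 1 (Races and Powers).**

*(i) In a race, $w$ wins with probability at most $w/w'$, and $w'$ wins with probability at most $w'/w$.*

*(ii) The power operation ends almost surely. Given the past, the new bias $s$ satisfies*

$$\mathbb P[s/w>t]\le1/t,\qquad \mathbb P[w/s>t]\le 1/t\qquad(t>0). \tag{2}$$

*Proof.* The winning probabilities are $w/\Delta$ and $(1-w)w'/\Delta$, where $\Delta=w+w'-ww'\ge\max\{w,w'\}$. This gives (i).

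For (ii), a proposed bias $u$ is accepted with probability $w^2/(w+(1-w)u)^2$. Moreover,

$$\int_0^v\frac{w^2\,du}{(w+(1-w)u)^2}=\frac{wv}{w+(1-w)v}.$$

Each attempt therefore succeeds with probability $w>0$. The accepted bias has distribution function $F(v)=v/(w+(1-w)v)$ on $(0,1)$. Now (2) follows from $F(v)\le v/w$ and

$$1-F(v)=\frac{w(1-v)}{v+w(1-v)}\le \frac wv .\qquad ∎$$

### 4.2. Simulation of Counter Machines.

A *counter machine* is a finite program with two nonnegative integer counters, both initially zero. Each instruction does one of four things:

- increments a counter;
- branches on whether a counter is zero, and decrements it if it is not;
- branches on a fair bit;
- halts with output $0$ or $1$.

Let $\mu_i$ be the probability that the machine halts with output $i$.

**Lemma 2 (Simulation with an Error of Small Variation).** *From a counter machine and a rational $\eta>0$, one can compute a four-coin chain $\mathcal A$ with two output modes $o_0,o_1$, together with algorithms for two rational sequences $e_0,e_1$, such that the following hold.*

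*(i) $\mathcal A$ renews each coin before first tossing it. It visits $\{o_0,o_1\}$ at most once, and needs at least two steps to get there.*

*(ii) For $i=0,1$, we have $e_i(0)=0$ and $V(e_i)\le\eta$. The probability that $\mathcal A$ visits $o_i$ is*

$$h_i=\mu_i+\lim_{s\to\infty}e_i(s).$$

*Proof.* (*Construction.*) The coins play four roles: two counter coins, a scale coin and a spare. The mode records which coin plays which role. The *level* of a coin is minus the logarithm of its bias.

Fix an integer $m\ge1200/\eta$. First renew the spare. Apply the power operation with exponent $m$ from the spare to the scale coin, and let $\ell$ be the resulting level. In *round 0*, apply the power operation with exponent $1$ from the scale coin to each counter coin.

Round $n\ge1$ executes the $n$th instruction, as follows.

- To draw a fair bit, renew the spare and toss it once.
- To test a counter, race $x^2$ against $z^3$, where $x$ and $z$ are the biases of the counter coin and the scale coin. Report zero if $x^2$ wins.
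- To halt with output $i$, enter $o_i$ and then remain forever in an idle mode that renews a coin.

Every nonhalting round ends with three power operations, one from each non-spare coin. Each operation writes into the spare, after which source and destination exchange roles. The exponent for the scale coin is $4$. For a counter coin it is $8$, $2$ or $4$, according to whether the counter is incremented, decremented or unchanged.

Every round ends almost surely by Lemma 1, and (i) holds.

(*Error probability.*) Run the true machine on the fair bits drawn by the chain, extended by independent bits if necessary. Condition on $\ell$, and put $\theta=e^{-\ell/20}$.

By (2), a power operation with exponent $k$ produces a level equal to $k$ times the source level plus an error $\xi$. Given the past, $\mathbb P[|\xi|>t]\le2e^{-t}$. Call an error in round $n\ge0$ *large* if $|\xi|>2^n\ell/20$. Round $n$ contains a large error with probability at most $6\theta^{2^n}$.

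Suppose that rounds $0,\dots,n$ contain no large error and no wrong test. Let $a_n$ be the value of one of the true counters after round $n$. Let $A_n$ be the level of its coin, and $Z_n$ the level of the scale coin. Define the nominal levels

$$A_n^*=2^{a_n}4^n\ell,\qquad Z_n^*=4^n\ell .$$

The nominal levels are multiplied by the same exponents as the actual levels. Writing $\xi_k$ for this counter coin's error in round $k$, we obtain

$$\Big|\frac{A_n}{A_n^*}-1\Big|\le\sum_{k=0}^n\frac{|\xi_k|}{A_k^*}\le\sum_{k=0}^n\frac{2^k\ell/20}{4^k\ell}\le\frac1{10}.$$

The same bound holds for $|Z_n/Z_n^*-1|$. Consequently,

$$3Z_n-2A_n\ge0.5\,Z_n^*\ \text{ if }a_n=0,\qquad 2A_n-3Z_n\ge0.3\,Z_n^*\ \text{ if }a_n\ge1 .$$

By Lemma 1(i), a test in round $n+1$ is then wrong with probability at most $e^{-0.3\cdot4^n\ell}\le\theta^{2^n}$.

Let $B$ be the event that a large error or a wrong test ever occurs. Summing over its first occurrence gives

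$$\mathbb P[B\mid\ell]\le\min\Big\{1,\ 7\sum_{n\ge0}\theta^{2^n}\Big\}\le\min\Big\{1,\frac{7\theta}{1-\theta}\Big\}\le14\theta .$$

Now $\theta=s^{1/20}$, where $s$ is the output of a power operation with $w=U^m$. The first bound in (2) gives $\mathbb E[(s/w)^{1/20}\mid w]\le20/19$. Hence

$$\mathbb P[B]\le14\cdot\frac{20}{19}\cdot\frac{20}{m+20}\le\frac{300}m\le\frac\eta4 . \tag{3}$$

(*The error sequences.*) Let $h_i(s)$ and $\mu_i(s)$ be the probabilities that the chain and the true machine, respectively, output $i$ within $s$ instructions. Both vanish at $s=0$. Outside $B$, the two produce the same output at the same instruction, or both produce none. Summing over that instruction and using (3) gives

$$V\big(h_i(\cdot)-\mu_i(\cdot)\big)\le2\,\mathbb P[B]\le\eta/2 .$$

The number $\mu_i(s)$ is a computable rational. To compute $h_i(s)$ within $\delta$, enumerate the mode sequences that end when the chain halts or completes round $s$. Stop when their total probability exceeds $1-\delta$. This terminates because rounds end almost surely.

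Put $e_i(0)=0$. For $s\ge1$, let $e_i(s)$ be a computed rational within $\eta2^{-s-2}$ of $h_i(s)-\mu_i(s)$. The rounding adds at most $\eta/2$ to the variation, which proves (ii). ∎

### 4.3. From Output Probabilities to Stationary Probabilities.

The chain $\mathcal A$ may never give an output, and any output may come extremely late. Restarting it at a fixed rate would make it recurrent, but would give late outputs negligible weight. We instead draw the restart rate at random. The construction below gives all output times the same weight because

$$\int_0^1S(1-g)^{S-1}\,dg=1\qquad\text{for every integer }S\ge1. \tag{4}$$

**Lemma 3 (Random Deadline).** *Let $\mathcal A$ be as in Lemma 2, let $L$ be a positive integer, and put $\kappa=11/(2L)$. One can compute a five-coin chain that satisfies Condition 1 and has marked probability*

$$\frac{h_1}{\kappa+h_0+h_1}. \tag{5}$$

*Proof.* Write $g=x_5$. The new chain repeats the following cycle.

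1. Renew all five coins, and then renew coin 5 once more. This takes six steps.
2. Toss coin 5. On tails, end the cycle.
3. Start $\mathcal A$ in its initial mode. Repeatedly perform one step of $\mathcal A$ followed by one toss of coin 5. End the cycle at the second head of this stage.

Stage 3 can be interrupted once. Suppose that a step takes $\mathcal A$ to $o_i$, and that exactly one head has appeared in this stage after the toss following that step. The chain then inserts a *pause of type $i$*: it tosses coin 5 in pairs until $L$ pairs have shown two heads. Stage 3 then resumes, and the tosses made during the pause do not count toward its two heads. The marked modes are those of a type-1 pause.

The mode sequences of successive cycles are i.i.d., since stage 1 overwrites every bias.

Given $g$, stage 3 is reached with probability $g$. Its mean length without the pause is then $4/g$. Let $S$ be the step at which an uninterrupted run of $\mathcal A$ gives its output, and let $I$ be that output. This run is independent of coin 5. Given $g$ and that stage 3 is reached, a type-$i$ pause therefore occurs with probability

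$$\mathbb E\big[Sg(1-g)^{S-1};\ S<\infty,\ I=i\big].$$

Its mean length is $2L/g^2$. By Tonelli's theorem and (4), the expected time per cycle in type-$i$ pauses is

$$\int_0^1g\cdot\frac{2L}{g^2}\cdot\mathbb E\big[Sg(1-g)^{S-1};\ S<\infty,\ I=i\big]\,dg=2Lh_i .$$

Thus

$$\mathbb E\tau=7+\int_0^1g\cdot\frac4g\,dg+2L(h_0+h_1)=11+2L(h_0+h_1)<\infty .$$

Cycle lengths $7$ and $11$ both have positive probability. The mode sequence is therefore regenerative, and Theorem A.1 gives (5).

Finally, stage 1 makes $g$ positive, and $g$ then stays positive almost surely. From any state with $g>0$, the current cycle ends almost surely. Six steps after a cycle begins, the law of the state does not depend on the earlier biases. Theorem A.2 now gives the rest of Condition 1. ∎

### 4.4. Exact Cancellation of the Simulation Error.

*Proof of Theorem 3(ii).* By Theorem A.4, convert the Turing machine into a counter machine that outputs $1$ if the Turing machine halts and runs forever otherwise. It has no instruction with output $0$, so $h_0=0$.

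Choose $L$ with $\kappa\le\epsilon/2$, and apply Lemmas 2 and 3 with $\eta=\epsilon\kappa$. If the machine does not halt, then $h_1\le\eta$, so (5) is at most $\epsilon$. If it halts, then $h_1\ge1-\eta\ge1/2$, so (5) is at least $1-2\kappa\ge1-\epsilon$. ∎

Part (i) requires the exact equation $h_1=r(\kappa+h_0)$, where $r=p/(1-p)$. The machine cannot withdraw output probability that it has already committed. It can, however, correct an imbalance in either direction by adding probability to one of its two outputs. Since the errors have small variation, the total amount added stays below one.

*Proof of Theorem 3(i).* Choose an integer $R\ge2$ with $1/R<r<R$, and put $\eta=1/(8R^2)$. The map $p\mapsto p/(1-p)$ is locally Lipschitz on $(0,1)$ and preserves rationals. Transform a sequence given by Definition 1 and discard finitely many terms. This yields computable rationals $r_s\to r$ with

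$$r_s\in[1/R,R],\qquad \sum_{s\ge1}|r_s-r_{s-1}|\le\eta .$$

Choose $L$ so that $\kappa=11/(2L)\le\eta$.

(*A family of machines.*) Let $\varphi_n$ be the $n$th partial computable function. We read its values as pairs $(i,\lambda)$ with $i\in\{0,1\}$ and $\lambda\ge0$ rational.

The machine $\mathcal M_n$ generates the binary digits of a uniform number $X\in(0,1)$ as they are needed. For $s=0,1,\dots$, it computes $\varphi_n(s)=(i_s,\lambda_s)$ and halts with output $i_s$ if $X<\lambda_0+\dots+\lambda_s$. Each comparison ends almost surely. By Theorem A.4, we may take $\mathcal M_n$ to be a counter machine computable from $n$. If $\varphi_n$ is total and $\sum_s\lambda_s\le1$, then

$$\mu_i=\sum_{s:\,i_s=i}\lambda_s . \tag{6}$$

(*The correction rule.*) For an arbitrary index $n$, let $e_0,e_1$ be the sequences that Lemma 2 gives for $\mathcal M_n$ and $\eta$. They are defined and computable whether or not $\varphi_n$ is total. Put

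$$f_s=r_s\big(\kappa+e_0(s)\big)-e_1(s).$$

Starting from $y_0(-1)=y_1(-1)=0$, define recursively

$$\delta_s=f_s-y_1(s-1)+r_sy_0(s-1),\qquad 
\psi(n,s)=\begin{cases}(1,\ \delta_s),&\delta_s\ge0,\\ (0,\ -\delta_s/r_s),&\delta_s<0.\end{cases}$$

If $\psi(n,s)=(i,\lambda)$, set $y_i(s)=y_i(s-1)+\lambda$ and $y_{1-i}(s)=y_{1-i}(s-1)$. In both cases,

$$y_1(s)-r_sy_0(s)=f_s . \tag{7}$$

(*The total correction.*) We have $\delta_0=r_0\kappa\le R\eta$. For $s\ge1$, equation (7) at $s-1$ gives

$$\delta_s=f_s-f_{s-1}+(r_s-r_{s-1})\,y_0(s-1).$$

Since $|\kappa+e_0(s)|\le2\eta$, we also have $V(f)\le R\eta+2\eta^2+\eta$. Suppose that $y_0(s-1)\le1$. As $y_0$ is nondecreasing,

$$y_0(s)+y_1(s)\le R\sum_{k\le s}|\delta_k|\le R\big(2R\eta+2\eta^2+2\eta\big)\le4R^2\eta=\tfrac12 .$$

By induction, this bound holds for all $s$.

(*The fixed point.*) The function $\psi$ is total and computable. Theorem A.5 gives an index $n$ with $\varphi_n(s)=\psi(n,s)$ for all $s$. For this $n$, (6) gives $\mu_i=\lim_s y_i(s)$. Letting $s\to\infty$ in (7) and using Lemma 2(ii), we obtain

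$$h_1=r(\kappa+h_0).$$

The marked probability (5) is therefore $r/(1+r)=p$. ∎

## 5. Queuing Realizations.

### 5.1. Closed FIFO Networks.

We first describe the computations that FIFO stations perform. A *delay program* has finitely many real variables, all initially zero. It cycles through a finite list of instructions of three kinds:

- $\mathrm{shift}(v,c)$: add to $v$ an integer $c$ with $|c|\le10$.
- $\mathrm{noise}(v)$: add to $v$ an independent uniform $U\in(0,1)$.
- $\mathrm{meet}(u,v)$: if $u<v$, replace $v$ by $\max\{v,u+10\}$; if $v<u$, replace $u$ by $\max\{u,v+10\}$.

One pass through the list is a *lap*. The program is *admissible* if, almost surely, all values stay in $[-14,14]$ and the two arguments of a meet are never equal.

**Lemma 4 (Delay Programs as FIFO Networks).** *An admissible delay program can be effectively converted into a closed FIFO network with one customer per variable. Each meet has its own station, shared by two customers, and all other stations are private. A customer's wait at a shared station equals the increase of its variable in that meet. Each noise instruction has one station with service time uniform on $[1,2]$, and all other service times are integers.*

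*Proof.* Let the list have $J$ instructions. The route of customer $v$ has one segment for each instruction:

| Instruction | Segment of customer $v$ |
|---|---|
| Does not involve $v$ | A private station with service time $50$ |
| $\mathrm{shift}(v,c)$ | A private station with service time $50+c$ |
| $\mathrm{noise}(v)$ | Private stations with service times $1+U$ and $49$ |
| A meet involving $v$ | The shared station, with service time $10$, then a private station with service time $40$ |

We claim that in lap $n\ge0$, customer $v$ begins segment $i$ at time

$$50(nJ+i-1)+\big(\text{value of $v$ just before instruction $i$ of lap $n$}\big). \tag{8}$$

It suffices to check that this schedule obeys the network's rules. It is correct at time zero, and it is clearly preserved by the first three kinds of segment.

At a meet, put $T=50(nJ+i-1)$ and suppose that $u<v$. The customers arrive at $T+u$ and $T+v$. Their services at this station in the previous lap ended by $T-50J+24<T-14$, so the first customer finds it empty. The two services therefore start at $T+u$ and $T+\max\{v,u+10\}$. Each customer begins its next segment $50$ time units after its service starts. This preserves (8) and gives the stated waiting times. ∎

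**Lemma 5 (Coin Chains as FIFO Networks).** *From a coin chain with mode sequence $(q_n)$, one can compute a closed FIFO network in which*

$$W_n=2\cdot\mathbf 1\{q_n\text{ is marked}\}\qquad(n\ge0).$$

*If the chain satisfies Condition 1, the network is simple and regenerative.*

*Proof.* We construct an admissible delay program that performs one step of the chain in each lap.

(*Assignments.*) Keep a variable $z$ that equals zero between the following routines.

- *Raise.* If $u\in[0,4]$ and $v\ge-5$, execute $\mathrm{shift}(u,-10)$, $\mathrm{meet}(u,v)$, $\mathrm{shift}(u,10)$. Since $u-10<v$, this replaces $v$ by $\max\{v,u\}$ and leaves $u$ unchanged.
- *Drop.* If $v\ge0$, shift $v$ by $-5$ and raise it by $z$. This replaces $v$ by $\max\{v-5,0\}$.
- *Reset.* Three drops set any $v\in[0,14]$ to zero.

A reset followed by a raise copies a value in $[0,4]$. We can therefore assign to a work variable an integer constant, a variable plus an integer, or the maximum of two variables, provided that operands and results lie in $[0,4]$.

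For distinct values $u,v\in[0,4]$, we can also compute

$$\mathrm{cut}(u,v)=u\cdot\mathbf 1\{u<v\}.$$

To do so, copy $u$ to $u'$ and $v$ to $w$, and execute $\mathrm{meet}(u',w)$. Then $w=u+10$ if $u<v$, and $w=v\le4$ otherwise. Two drops leave $w=\mathrm{cut}(u,v)$.

These assignments preserve their operands. All values stay in $[-10,14]$, and lie in $[0,14]$ between assignments.

(*Logic and comparisons.*) Represent false by $0$ and true by $2$. Disjunction is the maximum, and negation is $\neg b=\mathrm{cut}(b+2,3)$. Every Boolean function is therefore available.

Let $x\in[0,1)$ and $U\in(0,1)$ with $U\neq x$, and let $b$ be a truth value. Then

$$\mathrm{cut}\big(2,\ \mathrm{cut}(U+3,\ x+3)\big)=2\cdot\mathbf 1\{U<x\}, \tag{9}$$

$$\max\big\{\mathrm{cut}(U+1,b),\ \mathrm{cut}(x+1,\neg b)\big\}-1=\begin{cases}U,&b=2,\\ x,&b=0.\end{cases} \tag{10}$$

None of these cuts has equal arguments.

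(*One lap.*) Store each bias in a variable. Store the mode as a string of truth values, with the initial mode encoded by zeros. Each lap does the following.

1. Compute the truth value $b$ of "the current mode is marked." Reset a dedicated variable $w^*$ and raise it by $b$.
2. Generate $U$ by a reset and the program's only noise instruction.
3. Compare $U$ with every bias by (9). Almost surely there is no tie.
4. Compute by Boolean operations the next mode and, for each coin, whether it is to be renewed.
5. Update the biases by (10), and copy the next mode into the mode variables.

The program is admissible, so Lemma 4 applies. Tag customer $w^*$ and the station of the raise by $b$ in step 1. The wait there equals $b$, as required.

Suppose now that Condition 1 holds. Then $(W_n)$ is regenerative. By (8), the network state at time $50J(n+1)$ is determined by the variables at the end of lap $n$. Work variables are reset before use, so these values are a fixed function of the chain's state at step $n$ and one independent uniform number. Their law therefore converges in total variation, and the network is simple. ∎

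*Proof of sufficiency in Theorem 1 and of Theorem 2.* Combine Theorem 3 with Lemma 5. For $p=0$ or $p=1$, apply Lemma 5 to a chain with a single mode, unmarked or marked. For the last assertion of Theorem 2, an algorithm with error $\delta<1/2$ would decide halting when $\epsilon<1/2-\delta$. ∎

**Remark 1 (Other service distributions).** The modes depend on the samples $U$ only through their order. The delay probability is therefore unchanged if the random server is given any other continuous distribution on $[1,2]$.

### 5.2. A Network of G/G/1+G Stations.

The preceding networks are large, and they must be started on their timetable. Abandonment removes both requirements.

Consider closed multiclass networks of single-server first-come-first-served stations. There are finitely many classes. A customer's class determines its station and its service and patience distributions. A customer abandons if its patience expires before its service begins. Its next class is then drawn from a distribution that depends only on its current class and on whether it was served.

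**Theorem 4 (Eight Stations and Eight Customers).** *For every weakly computable $p\in(0,1)$, there is such a network with stations $0,\dots,7$ and eight customers having the following properties.*

*(i) Service times are $1$, $2$ or uniform on $[0,2]$. Patience times are $0$, $1$ or $3$. Routing probabilities are $0$, $1/2$ or $1$.*

*(ii) The long-run fraction of one designated customer's visits to station 6 that end in abandonment is almost surely $p$. This holds from every initial state in which the next service completions at stations 0 and 5 are not simultaneous.*

*The reduction in Theorem 2 also holds for this fraction, with networks of this size.*

*Proof.* Take a five-coin chain from Theorem 3. Each of stations $0,\dots,6$ has a *resident* customer with service time $2$ and patience $3$, who rejoins that station after every service. The eighth customer is the *rover*. Its class records the chain's mode and its progress through the current instruction. Only the rover uses station 7.

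No wait exceeds $2$, so residents never abandon and their servers never idle. Let $\phi_j\in\mathbb R/2\mathbb Z$ be the time of the next completion at station $j$, modulo $2$. Services of length $2$ leave $\phi_j$ unchanged. For $j=1,\dots,5$, let $x_j\in[0,1]$ be the circular distance between $\phi_j$ and $\phi_0$. A *random delay* is a visit to station 7 with service time uniform on $[0,2]$. It ends at a time that is uniform modulo $2$, independently of the past.

(*Renew $j$.*) After a random delay, the rover visits station $j$ with patience $3$ and service time uniform on $[0,2]$. This makes $\phi_j$ uniform and independent of the past, and hence does the same for $x_j$.

(*Toss $j$.*) The rover repeats the following trial. It chooses a fair bit $b$ and takes a random delay, ending at time $t$. It then visits station 0 with patience $1$ and service time $2$. If it abandons, it spends $2-b$ time units at station 7 and visits station $j$, again with patience $1$ and service time $2$. The trial succeeds if the rover abandons at both stations.

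Apart from null events, success means that, modulo $2$,

$$t\in(\phi_0,\phi_0+1)\quad\text{and}\quad t+3-b\in(\phi_j,\phi_j+1).$$

This has probability $x_j/2$ when $b=0$, and $(1-x_j)/2$ when $b=1$. Each trial therefore succeeds with probability $1/4$. The first successful trial has $b=0$ with probability $x_j$, and we declare heads in that case. No phase has changed.

(*Report.*) Once per step of the chain, the rover takes a random delay and visits station 6 with service time $2$. Its patience is $0$ if the mode is marked and $3$ otherwise. Almost surely, it abandons exactly when the mode is marked.

The assumption on the initial state says that $x_5>0$. The chain thus completes its current cycle almost surely, and the later cycles are i.i.d. Theorem A.1 gives (ii). The last assertion follows from Theorem 3(ii). ∎

## 6. Conclusion.

A bounded state space, a finite description and a well-defined steady state do not suffice for guaranteed numerical evaluation of a queuing model. For regenerative closed FIFO networks with constant or uniform service times and rational data, renewal theory forces the delay probability to be weakly computable. We have shown that it obeys no other restriction.

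The hypothesis of [15] that most clearly fails for coin chains is compactness: a toss leaves all continuous coordinates unchanged, so arbitrarily fine information survives. A certified method for networks must exclude such behavior or use additional information, such as a known moment bound as in Proposition 1.

Our constructions depend on exactly deterministic service times and say nothing about networks in which every service time has a density. We also do not know the smallest population for which an uncomputable steady state occurs.

## Appendix A. Cited Theorems from the Literature.

**Theorem A.1 (Regenerative limits; [3, Chapter VI]).** Let $(X_n)$ be regenerative as in Definition 2, and let $f$ be bounded and measurable. Then $\mathbb Ef(X_n)$ converges, and $n^{-1}\sum_{k<n}f(X_k)$ converges almost surely. Both limits equal $\mathbb E\sum_{T_0\le k<T_1}f(X_k)\big/\mathbb E\tau$. For these conclusions, $T_0$ need only be almost surely finite.

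**Theorem A.2 (Special case of [17, Theorems 10.0.1 and 13.3.3]).** Suppose an MC has a set $C$ that is reached almost surely from every state. Suppose also that, for some $k\ge1$, $P^k(x,\cdot)$ is the same for all $x\in C$. If the return time to $C$ has the same law from all $x\in C$, and that law is aperiodic with finite mean, then the MC is aperiodic and positive Harris recurrent. Its law converges in total variation to its unique stationary distribution.

**Theorem A.3 (Wiener's lemma, as used in [8]).** If a power series has absolutely summable coefficients and no zero in the closed unit disc, then its reciprocal has absolutely summable coefficients.

**Theorem A.4 (Minsky [18, Chapter 14]).** A Turing machine can be effectively simulated by a two-counter machine. The simulation proceeds instruction by instruction, so fair random branches and outputs carry over unchanged.

**Theorem A.5 (Kleene's recursion theorem; [19, Chapter 11]).** For every computable function $\psi(n,s)$, there is an index $n$ such that $\varphi_n(s)=\psi(n,s)$ for all $s$.
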